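# ON THE SIZE OF POSITIVE WEIGHTS IN AUTONOMOUS POLYHEDRAL DYNAMIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks how small the weights of the objectives must be if a minimizer of their weighted sum is to lie near a given efficient solution. For vectors $y,z$, we write

- (i) $y\le z$ if $y_i\le z_i$ for every $i$,
- (ii) $y\ll z$ if $y_i<z_i$ for every $i$.

We put $s_+=\max\{s,0\}$ and denote relative interiors by ri.

Shao [10, Theorem 4] characterizes the efficient solutions of a linear-convex control problem by multipliers whose objective weights are all positive. This uses a Slater condition on the objectives themselves, (H6) in [10]. For finite-dimensional polyhedral problems no such condition is needed ([1], [4]). For compact convex problems, the efficient values with positive weights are at least dense among all efficient values [1]. We determine what remains of Shao's theorem without (H6) for the problem

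$$(P):\quad\begin{aligned}&\text{minimize: }\ \mathcal F(x,u)=(\mathcal F_1(x,u),\dots,\mathcal F_k(x,u))\\&\text{subject to: }\ \dot x=Ax+Bu+b,\quad x(0)\in D,\quad u(t)\in U\ \text{ a.e.},\\&\qquad\qquad\quad\ \mathcal G(x,u)=(\mathcal G_1(x,u),\dots,\mathcal G_l(x,u))\le0,\end{aligned}$$

where

$$\mathcal F_i=\int_0^1F_i(x,u)\,dt+f_i(x(1)),\qquad \mathcal G_j=\int_0^1G_j(x,u)\,dt+g_j(x(1)).$$

Throughout, $A,B,b$ are constant, and $D\subset\mathbb R^m$, $U\subset\mathbb R^n$ are compact convex polytopes. Each $F_i,G_j$ is a maximum of finitely many affine functions, and $f_i,g_j$ are affine. The set of admissible processes is $\Omega$.

**Definition 1:** A process $(x_*,u_*)\in\Omega$, with value $\mathcal F^*=\mathcal F(x_*,u_*)$, is *efficient* if every admissible process with $\mathcal F\le\mathcal F^*$ has $\mathcal F=\mathcal F^*$.

**Definition 2:** For an efficient process and $\delta>0$, let $\kappa(\delta)$ be the supremum of $\min_i\lambda_i/\max_i\lambda_i$ over those $\lambda\gg0$ for which some minimizer of $\langle\lambda,\mathcal F\rangle$ on $\Omega$ satisfies $|\mathcal F-\mathcal F^*|\le\delta$.

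Under Slater's condition on $\mathcal G$, these minimizers are the processes satisfying conditions (18)–(21) of [10] with objective weights $\lambda$. Thus (H6) keeps $\kappa$ bounded away from zero, whereas the density theorem gives only $\kappa(\delta)>0$. Put

$$N(m,r)=\max\{(\nu_1+1)\cdots(\nu_r+1):\ \nu_i\in\mathbb Z,\ \nu_i\ge0,\ \nu_1+\dots+\nu_r\le m\}.$$

Suppose that each running cost is a linear function of the state plus a function of the control, and that $\mathcal G$ satisfies Slater's condition. Theorems 1 and 2 show that, for small $\delta$,

$$\kappa(\delta)\ge c\,\delta^{\,N(m,l+1)-1},$$

and that this exponent is best possible for all $m\ge1$, $l\ge0$, $k\ge2$. It does not depend on the number of objectives. It equals $m$ for $l=0$, $m+\lfloor m^2/4\rfloor$ for $l=1$, and $2^m-1$ for $l\ge m-1$.

If a running cost is nonsmooth in the state, every power bound can fail with four states (Theorem 3). With five states, any prescribed bound can fail along a sequence (Theorem 4).

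The closest quantitative results are of two kinds. Hölder stability of bang-bang solutions, governed by the multiplicity of the zeros of the switching function, is proved in [3], [7], [8]. Here switching functions may vanish identically, and that is the main difficulty. Facial reduction [2] gives error bounds whose exponents multiply at each step ([5], [12]). We borrow both ideas, together with lexicographic weights (compare [11]). An error bound alone does not give the exponent above; see the final Remark. I know of no earlier sharp estimate of $\kappa$ for control problems.

The nonsmooth examples rest on two lemmas.

**Lemma 1:** *Let $k=2$, and let $(x_*,u_*)$ be efficient and minimize $\mathcal F_1$ on $\Omega$. If some admissible process has $\mathcal F_1\le\mathcal F_1^*+\ell$ and $\mathcal F_2\le\mathcal F_2^*-2\delta$, then $\kappa(\delta)\le\ell/\delta$.*

*Proof.* A minimizer as in Definition 2 satisfies $-\lambda_2\delta\le\langle\lambda,\mathcal F-\mathcal F^*\rangle\le\lambda_1\ell-2\lambda_2\delta$. $\square$

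The second lemma is an asymmetric version of Fuller's chattering problem (see [6], [13]). We need to prescribe the ratio of the switching times, so we include a proof.

**Lemma 2:** *For each $\rho\ge9$ there are $\gamma,\gamma'\in(-1,1)$ with the following property. For every $\theta>0$ there is an initial state $(Y(0),\dot Y(0))$ for which the problem*

$$\text{minimize }\int_0^1(|Y|-\gamma'Y)\,dt\quad\text{subject to}\quad\ddot Y=a-\gamma,\quad|a|\le1$$

*has the unique optimal control*

$$a_{\rho,\theta}(t)=(-1)^j\quad\text{for }\ \theta\rho^j<1-t<\theta\rho^{j+1},\quad j\in\mathbb Z.$$

*Proof.* Put $S=(\rho-1)^2/(\rho+1)$. Then $S>\rho-3\ge2\sqrt\rho$ and

$$1-\frac{2S}{\rho+1}+\frac{S^2-2\rho}{\rho^2+1}=0.\tag{1}$$

Take $\alpha,\beta>0$ with $\alpha+\beta=S$ and $\alpha\beta=\rho$. Since $1/\alpha+1/\beta=S/\rho<1$, both lie in $(1,\rho)$.

Let $\sigma$ be a step function with values $\pm1$ and jumps $J_i$ at points $s_i$ accumulating geometrically at $0$. Integration by parts gives

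$$Q\sigma(t):=\frac2{t^2}\int_0^t(t-s)\sigma(s)\,ds=\sigma(t+)-\frac2t\sum_{s_i\le t}J_is_i+\frac1{t^2}\sum_{s_i\le t}J_is_i^2.$$

This is a weighted mean, so $|Q\sigma|<1$.

Let $h=(-1)^j$ on $(\rho^j,\rho^{j+1})$. Then $Qh(\rho t)=-Qh(t)$ and

$$Qh(t)=1-\frac{4\rho}{(\rho+1)t}+\frac{2\rho^2}{(\rho^2+1)t^2}\qquad(1\le t\le\rho).$$

By (1), $\gamma:=Qh(\alpha)=-Qh(\beta)$. Put $y=t^2(Qh-\gamma)/2$, so that $\ddot y=h-\gamma$ and $y(\rho^2t)=\rho^4y(t)$.

For $t\in\{\alpha,\beta\}$ we have $1+1/t<1+S/\rho<2(\rho^2+1)/(\rho^2+\rho)$, which gives $Qh(1)<Qh(t)$. Hence $y(1)<0<y(\rho)$. As $y$ is strictly convex on $[1,\rho]$ and strictly concave on $[\rho,\rho^2]$, its only zeros in $[1,\rho^2]$ are $\alpha$ and $\rho\beta$.

Thus $\sigma=\operatorname{sgn}y$ jumps by $2$ at $\alpha\rho^{2j}$ and by $-2$ at $\beta\rho^{2j+1}$. Near $t=1$ we obtain $Q\sigma(t)=R_{\alpha\beta}(t)$ and $Q\sigma(\rho t)=-R_{\beta\alpha}(t)$, where

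$$R_{\alpha\beta}(t)=-1+\frac{4(\rho\beta-\alpha)}{(\rho^2-1)t}-\frac{2(\rho^2\beta^2-\alpha^2)}{(\rho^4-1)t^2}.$$

By (1), $\gamma':=Q\sigma(1)=Q\sigma(\rho)$. So $\psi=t^2(Q\sigma-\gamma')/2$ vanishes at every $\rho^j$ and satisfies $\ddot\psi=\sigma-\gamma'$. The numbers $\rho\beta>\alpha>1$ have product $\rho^2$, and therefore

$$R_{\alpha\beta}'(1)=\frac{4(\rho\beta-\alpha)}{\rho^2-1}\Big(\frac{\rho\beta+\alpha}{\rho^2+1}-1\Big)<0.$$

The same holds for $R_{\beta\alpha}$, so $\dot\psi(1)<0<\dot\psi(\rho)$. Since $\psi$ is concave on $[1,\alpha]$ and convex on $[\alpha,\rho]$, it is negative on $(1,\rho)$. Likewise it is positive on $(\rho,\rho^2)$. By scaling, $\psi h<0$ a.e.

Set $Y_*(t)=\theta^2y((1-t)/\theta)$ and $\Psi(t)=\theta^2\psi((1-t)/\theta)$, and prescribe the initial state of $Y_*$. Since $\Psi(1)=\dot\Psi(1)=0$, the cost of any trajectory exceeds that of $Y_*$ by at least

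$$\int_0^1\ddot\Psi\,(Y-Y_*)\,dt=\int_0^1\Psi\,(a-a_{\rho,\theta})\,dt=\int_0^1|\Psi|\,|a-a_{\rho,\theta}|\,dt.\qquad\square$$

We write $\mathcal J_{\rho,\theta}(a)\ge0$ for the cost in Lemma 2 minus its minimum.

**2. Weight estimates.** Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the problem and the efficient process, but not on $\delta$. The first two theorems use the following assumptions.

(A1): $F_i(x,u)=\langle c_i,x\rangle+\phi_i(u)$ and $G_j(x,u)=\langle c_{k+j},x\rangle+\phi_{k+j}(u)$ for all $i,j$.

(A2): Some admissible process has $\mathcal G\ll0$. (This is void if $l=0$.)

**Theorem 1:** *Assume (A1) and (A2), and let $(x_*,u_*)$ be efficient for $(P)$. There is $c>0$ such that, for every small $\delta>0$, there are $\lambda\gg0$ and a minimizer $(x,u)$ of $\langle\lambda,\mathcal F\rangle$ on $\Omega$ with*

$$\|x-x_*\|_{L^\infty}+\|u-u_*\|_{L^1}+|\mathcal F(x,u)-\mathcal F^*|\le\delta,\qquad\frac{\min_i\lambda_i}{\max_i\lambda_i}\ge c\,\delta^{N(m,l+1)-1}.$$

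*Proof.* It suffices to obtain the first bound with $C\delta$ in place of $\delta$.

*Step 1: a linear model.* Put $\phi=(\phi_1,\dots,\phi_{k+l})$. For a large constant $\bar r$, let $V$ be the polytope

$$V=\{(\xi,u,r)\in D\times U\times\mathbb R^{k+l}:\ \phi_h(u)\le r_h\le\bar r\ \text{ for all }h\}.$$

A measurable $v=(\xi,u,r):[0,1]\to V$ determines the trajectory with control $u$ and $x(0)=\int_0^1\xi\,dt$. It also determines the vector

$$z(v)=(\mathcal F(x,u)-\mathcal F^*,\ \mathcal G(x,u))+\int_0^1(r-\phi(u))\,dt.$$

If $\bar r$ is large enough, every admissible process arises from some $v$ with $z(v)=(\mathcal F-\mathcal F^*,0)$. Let $v_*$ represent $(x_*,u_*)$ in this way.

Let $p_h$ solve $\dot p_h=-A^Tp_h-c_h$, with $p_h(1)$ the gradient of the corresponding terminal cost. Then

$$z(v)=\int_0^1M(t)(v-v_*)\,dt,\qquad\big(M(t)(\xi,u,r)\big)_h=\langle p_h(0),\xi\rangle+\langle p_h(t),Bu\rangle+r_h.$$

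Let $E$ be the vertex set of $V$, and put $w_e(t)=M(t)(e-v_*(t))$. Call a measurable family $\alpha=(\alpha_e)_{e\in E}$ with $\alpha_e\ge0$ and $\sum_e\alpha_e\le1$ a *mixture*. The functions $v$ are exactly those of the form $v_*+\sum_e\alpha_e(e-v_*)$, and their values are

$$z(\alpha)=\int_0^1\sum_e\alpha_ew_e\,dt.$$

These values form a compact convex set $K\ni0$. Let $\Gamma$ be the projection onto the last $l$ coordinates. By (A2), $0\in\operatorname{int}\Gamma K$ for large $\bar r$. By efficiency, $(y,0)\in K$ and $y\le0$ imply $y=0$.

We shall use the following multiplier rule. Let $K'\subset K$ be convex with $0\in\operatorname{ri}\Gamma K'$. Then a minimizer of $(\lambda,0)$ on $K'\cap\ker\Gamma$ minimizes some $(\lambda,\mu)$ on $K'$. Indeed, the convex value function is subdifferentiable on the relative interior of its domain [9, Theorem 23.4].

*Step 2: a chain of faces.* Start with $K_0=K$. Given $K_{j-1}$, put $S_{j-1}=\{y:(y,0)\in K_{j-1}\}$. We choose $\pi^j=(\lambda^j,\mu^j)$, nonnegative on $K_{j-1}$, as follows.

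- (a) If $0\notin\operatorname{ri}\Gamma K_{j-1}$, take $\lambda^j=0$, and take $\mu^j$ nonnegative and not identically zero on $\Gamma K_{j-1}$.
- (b) Suppose $0\in\operatorname{ri}\Gamma K_{j-1}$ but $0\notin\operatorname{ri}S_{j-1}$. Then $\operatorname{ri}S_{j-1}$ misses the polyhedron $\{y\le0\}$. So the two sets are separated by a hyperplane not containing $S_{j-1}$ [9, Theorem 20.2]. This gives $\lambda^j\ge0$, nonnegative and not identically zero on $S_{j-1}$. The multiplier rule supplies $\mu^j$.
- (c) Otherwise $0\in\operatorname{ri}K_{j-1}$ [9, Theorem 6.8], and $\operatorname{span}S_{j-1}$ meets $\{y\le0\}$ only at $0$. Stiemke's theorem gives $\lambda^j\gg0$ orthogonal to $S_{j-1}$. The multiplier rule supplies $\mu^j$, and $\pi^j$ vanishes on $K_{j-1}$. We stop.

In cases (a) and (b), put $K_j=K_{j-1}\cap(\pi^j)^\perp$. The dimension drops, so (c) occurs at some index $s+1$. If $s=0$, then $(x_*,u_*)$ itself proves the theorem. Assume $s\ge1$.

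Put $E_0(t)=E$ and $E_j(t)=\{e\in E_{j-1}(t):\langle\pi^j,w_e(t)\rangle=0\}$. Induction on $j$ gives three facts:

- $\langle\pi^j,w_e(t)\rangle\ge0$ for $e\in E_{j-1}(t)$, a.e. (test with mixtures whose only nonzero component is an indicator function);
- $K_j$ is the set of values of the mixtures supported in $E_j(t)$;
- $v_*(t)\in\operatorname{co}E_j(t)$ a.e., so $E_j(t)\ne\emptyset$.

For a mixture $\alpha$ define

$$z_j=\int_0^1\sum_{e\in E_j(t)}\alpha_ew_e\,dt\in K_j,\qquad W_j=\int_0^1\sum_{e\notin E_j(t)}\alpha_e\,dt\le1,\qquad d_j=W_j-W_{j-1}.$$

*Step 3: growth at one face.* We claim that there are integers $\nu_j\ge0$ with $\nu_1+\dots+\nu_s\le m$ such that, for every mixture,

$$|z_{j-1}-z_j|\le Cd_j,\qquad\langle\pi^j,z_{j-1}\rangle=\langle\pi^j,z_{j-1}-z_j\rangle\ge c\,d_j^{\nu_j+1}.\tag{2}$$

Only the last inequality needs proof. Call $(e,e')$ a *$j$-pair* if $e,e'\in E_j(t)$ on a set of positive measure. Let $u_e$ be the control component of $e$. Let $L_j$ be the smallest $A$-invariant subspace containing $B(u_e-u_{e'})$ for all $j$-pairs. These subspaces decrease, and we put $\nu_j=\dim L_{j-1}-\dim L_j$.

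With $p=\sum_h\pi^j_hp_h$, the analytic function $\sigma_{ee'}(t)=\langle\pi^j,M(t)(e-e')\rangle$ satisfies

$$\dot\sigma_{ee'}(t)=\langle\dot p(0),\exp(-tA)B(u_e-u_{e'})\rangle.$$

For a $j$-pair, $\sigma_{ee'}\equiv0$. Hence $\dot p(0)\perp L_j$. For a $(j-1)$-pair, apply the Cayley–Hamilton theorem on $L_{j-1}/L_j$. It shows that $\sigma_{ee'}$ solves a homogeneous linear differential equation of order $\nu_j+1$. So either $\sigma_{ee'}\equiv0$, or its zeros have multiplicity at most $\nu_j$.

Consequently, for $0<\tau\le1$, all the nonzero functions $\sigma_{ee'}$ of $(j-1)$-pairs satisfy $|\sigma_{ee'}|\ge c\tau^{\nu_j}$ outside a set of measure at most $\tau$. If $e\in E_{j-1}(t)\setminus E_j(t)$ and $e'\in E_j(t)$, then $\langle\pi^j,w_e(t)\rangle=\sigma_{ee'}(t)>0$. Taking $\tau=d_j/2$ proves (2).

*Step 4: choice of the weights.* The first step of the chain has type (b). Divide $1,\dots,s$ into blocks $a_{i-1}<j\le a_i$ $(i=1,\dots,q)$, each consisting of one step of type (b) and the steps of type (a) that follow it. Thus $a_0=0$, $a_q=s$, and $0\in\operatorname{ri}\Gamma K_{a_i}$ for all $i$. Put

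$$H_j=\operatorname{span}\Gamma K_j,\qquad r_i=\dim H_{a_{i-1}}-\dim H_{a_i}.$$

Then $\sum r_i\le l$. Each step of type (a) lowers $\dim H_j$, so block $i$ has at most $r_i+1$ steps. Call it *full* if it has exactly $r_i+1$.

Let $n_i$ be the least $\nu_j$ in block $i$ if the block is full, and let $n_i=0$ otherwise. Put

$$\Pi_i=\prod_{a_{i-1}<j\le a_i}(\nu_j+1),\qquad\Theta_i=\frac{\Pi_i}{n_i+1}.$$

In both cases $\Theta_i$ is a product of at most $r_i$ factors $\nu_j+1$. With a constant $\eta\in(0,1]$ to be fixed in Step 6, define

$$\Delta_q=\delta,\quad\Delta_{i-1}=\Delta_i^{\Theta_i},\qquad\epsilon_0=1,\quad\epsilon_i=\eta\,\epsilon_{i-1}\Delta_i^{\Pi_i-1},\qquad\lambda=\sum_{i=0}^q\epsilon_i\lambda^{a_i+1}.$$

Then $\epsilon_i=\eta^i\Delta_i^{N_i-1}$, where $N_0=1$ and $N_i=\Theta_i(N_{i-1}+n_i)$. For $r\ge1$ the definition of $N$ gives

$$N(m',r)+m''\le N(m'+m'',r),\qquad N(m',r)N(m'',r')\le N(m'+m'',r+r').$$

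By induction, $N_i\le N(\nu_1+\dots+\nu_{a_i},\,1+r_1+\dots+r_i)$. Hence $N_q\le N(m,l+1)$. Since all $\lambda^j\ge0$ and $\lambda^{s+1}\gg0$, the vector $\lambda$ satisfies the required bound.

*Step 5: consequences of minimality.* Let $z=z(\alpha)$ minimize $(\lambda,0)$ on $K\cap\ker\Gamma$. It minimizes some $\pi=(\lambda,\mu)$ on $K$. From now on $z_j,W_j,d_j$ refer to this $\alpha$. Note that $|z-z_j|\le CW_j$. Deleting the components of $\alpha$ in $E_{j-1}(t)\setminus E_j(t)$ leaves a mixture, so

$$\langle\pi,z_{j-1}-z_j\rangle\le0.\tag{3}$$

Let $\tilde K_j$ be the set of values of the mixtures $\big(1-\sum_{e\notin E_j(t)}\alpha_e\big)\alpha'$, where $\alpha'$ is a mixture supported in $E_j(t)$. It is a convex subset of $K_j$, and every point of $K_j$ is within $CW_j$ of it. Also $z-z_j+\tilde K_j\subset K$, so $\langle\pi,\tilde z-z_j\rangle\ge0$ for $\tilde z\in\tilde K_j$. Therefore any $\bar\pi$ that agrees with $\pi$ on $K_j$ satisfies

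$$\langle\bar\pi,z'-z\rangle\ge-C|\bar\pi|W_j\qquad(z'\in K_j).\tag{4}$$

Write $\pi=\sum_{i=0}^q\epsilon_i\pi^{a_i+1}+(0,\tilde\mu)$, and let $\mu_i$ be the orthogonal projection of $\tilde\mu$ onto $H_{a_i}$. Then

$$\bar\pi_i=\sum_{h\ge i}\epsilon_h\pi^{a_h+1}+(0,\mu_i)$$

agrees with $\pi$ on $K_{a_i}$. If $\mu_i\ne0$, use (4) with a point $z'\in K_{a_i}$ such that $\Gamma z'=-c\mu_i/|\mu_i|$. This gives $c|\mu_i|\le C\epsilon_i+C|\mu_i|W_{a_i}$. So there is $c_0>0$ such that

$$W_{a_i}\le c_0\quad\Longrightarrow\quad|\bar\pi_i|\le C\epsilon_i.\tag{5}$$

For $i=q$ we may use $(0,\mu_q)$ in place of $\bar\pi_q$, because $\pi^{s+1}$ vanishes on $K_s$. The same argument then gives $\mu_q=0$, and hence

$$W_s\le c_0\quad\Longrightarrow\quad\pi\text{ vanishes on }K_s.\tag{6}$$

*Step 6: $W_{a_i}\le C\Delta_i$ for small $\delta$.* We have $W_0=0$. Assume the claim for $i-1$. Write $a=a_{i-1}$ and $a'=a_i$, and drop the index $i$ from $\Delta,\Pi,\Theta$. Thus $W_a\le C\Delta^\Theta$. By (2),

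$$c\,d_j^{\nu_j+1}\le\langle\pi^j,z\rangle+CW_{j-1}.\tag{7}$$

At a step of type (a) we have $\langle\pi^j,z\rangle=0$. So for $a+1<j\le a'$,

$$W_j^{\nu_j+1}\le CW_{j-1}.\tag{8}$$

We have $|\Gamma z_{a'}|\le CW_{a'}$ and $0\in\operatorname{ri}\Gamma K_{a'}$. A convex combination of $z_{a'}$ with a suitable point of $K_{a'}$ therefore gives $z'\in K_{a'}\cap\ker\Gamma$ with $|z'-z|\le CW_{a'}$. Insert $z'$ in (4) with $j=a$ and $\bar\pi=\bar\pi_{i-1}$, and use (5). We obtain

$$\langle\pi^{a+1},z\rangle\le C\big(W_a+\eta\Delta^{\Pi-1}W_{a'}\big).\tag{9}$$

Together, (7)–(9) give

$$W_{a'}^{\Pi}\le C_0\big(W_a+\eta\Delta^{\Pi-1}W_{a'}\big),$$

where $C_0$ is independent of $\eta$ and serves for all blocks. Fix $\eta$ with $2C_0\eta<1$.

If $W_a\le\eta\Delta^{\Pi-1}W_{a'}$, the last inequality gives $W_{a'}\le\Delta$. Otherwise (7) and (9) show that (8) also holds for $j=a+1$. Then $W_{a'}^\Pi\le C\Delta^\Theta$, so $W_{a'}\to0$ as $\delta\to0$, and the claim follows if $\Theta=\Pi$. We may thus assume that the block is full and that $\Pi>1$.

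If $d_j\le W_{j-1}$ for some $j$ in the block, we can replace (8) at that index by $W_j\le2W_{j-1}$. Since $\Pi/(\nu_j+1)\le\Theta$, we get $W_{a'}^\Theta\le CW_a\le C\Delta^\Theta$, as required.

There remains the case in which $d_j>W_j/2$ throughout the block. Put $P_j=\prod_{j<h\le a'}(\nu_h+1)$. By (8), $d_j\ge cW_{a'}^{P_j}$. The sum $\sum_j\nu_jP_j$ telescopes to $\Pi-1$, so

$$\prod_{a<j\le a'}d_j^{\nu_j}\ge cW_{a'}^{\Pi-1}.\tag{10}$$

We now bound this product from above using the multiplier $\pi$. For $a+1<j\le a'$, the functional $\mu^j$ vanishes on $H_j$ but not on $H_{j-1}$. These $r_i$ functionals are therefore independent on $H_a$, and they span the functionals on $H_a$ that vanish on $H_{a'}$. Hence, on $K_a$,

$$\pi=\sum_{a<j\le a'}t_j\pi^j+\bar\pi_i$$

for some real numbers $t_j$ with $t_{a+1}=\epsilon_{i-1}$. Put $T_j=\epsilon_i+\sum_{j<h\le a'}|t_h|$. By (5), $\pi$ agrees on $K_{j-1}$ with $t_j\pi^j$ plus a vector of norm at most $CT_j$.

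If $t_j\ge0$, then (2) and (3) give $t_jd_j^{\nu_j}\le CT_j$. If $t_j<0$, apply (4) on $K_{j-1}$ at a fixed point $z'$ with $\langle\pi^j,z'\rangle>0$. Since $|\langle\pi^j,z\rangle|\le CW_j\to0$, we get $|t_j|\le CT_j$.

In both cases $T_{j-1}d_j^{\nu_j}\le CT_j$. Multiplying over the block gives

$$\prod_{a<j\le a'}d_j^{\nu_j}\le C\,\frac{T_{a'}}{T_a}\le C\,\frac{\epsilon_i}{\epsilon_{i-1}}\le C\Delta^{\Pi-1}.$$

With (10), this yields $W_{a'}\le C\Delta$ and completes the induction.

*Step 7: a minimizer near the given process.* We now have $W_s\le C\delta$. By (6), every point of $z-z_s+\tilde K_s$ minimizes $\pi$ on $K$. The convex set $\Gamma\tilde K_s\subset H_s$ comes within $CW_s$ of every point of $\Gamma K_s$. For small $\delta$ it therefore contains a ball of $H_s$ of fixed radius about $0$.

Since $|\Gamma z_s|\le C\delta$, there are $\tilde z\in\tilde K_s$ and $0\le\tau\le C\delta$ with $\tau\Gamma\tilde z=\Gamma z_s$. The point $z-z_s+\tau\tilde z$ lies in $K\cap\ker\Gamma$ and minimizes $(\lambda,0)$ there. It is the value of a mixture of total mass at most $W_s+\tau$, so the corresponding $v$ satisfies $\|v-v_*\|_{L^1}\le C\delta$.

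By Step 1, the process determined by $v$ is admissible and minimizes $\langle\lambda,\mathcal F\rangle$ on $\Omega$. Its state, control and value are within $C\delta$ of those of $(x_*,u_*)$. $\square$

The next example adapts the chains of inequalities used to test error bounds (compare [12]).

**Theorem 2:** *Let $m\ge1$, $l\ge0$, $k\ge2$ and $N=N(m,l+1)$. There is a problem $(P)$ with linear costs, satisfying (A1) and (A2), that has an efficient process with $\kappa(\delta)\le N\delta^{N-1}$ for $0<\delta<1$.*

*Proof.* Choose $\nu_1+\dots+\nu_{l+1}=m$ with $\prod(\nu_j+1)=N$. Let $U=[0,1]^{l+1}$, and let $u_j$ drive a chain of $\nu_j$ integrators starting at zero. Both

$$X_j=\int_0^1u_j\,dt,\qquad Z_j=(\nu_j+1)\int_0^1(1-t)^{\nu_j}u_j\,dt$$

are integrals of linear functions of $(x,u)$. Indeed, for $\nu_j\ge1$, $Z_j$ is $(\nu_j+1)!$ times the integral of the last state of the chain. We have $Z_j\ge X_j^{\nu_j+1}$, with equality when $u_j$ is the indicator function of $[1-X_j,1]$. Put

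$$\mathcal F_1=Z_1,\qquad\mathcal F_2=-X_{l+1},\qquad\mathcal F_i=0\ \ (i>2),\qquad\mathcal G_j=Z_{j+1}-X_j.$$

Such indicator functions with $X_1>\dots>X_{l+1}$ verify (A2).

Write $X=X_{l+1}$. On $\Omega$ we have $\mathcal F_1\ge X^N$, and equality is attained for every $X\in[0,1]$. Hence $u=0$ is efficient. Moreover, at a minimizer of the weighted sum, $X$ minimizes $\lambda_1X^N-\lambda_2X$ on $[0,1]$. If $X\le\delta<1$, this forces $\lambda_2/\lambda_1\le N\delta^{N-1}$. $\square$

Next we show that (A1) cannot be removed.

**Theorem 3:** *There is a problem $(P)$ with $m=4$, $k=2$, $l=0$, $U=[-1,1]^3$, a fixed initial state and no terminal costs, that has an efficient process with*

$$\kappa(\delta)\le\exp(-\delta^{-1/7})\quad\text{for all small }\delta>0.$$

*Proof.* To the system of Lemma 2, with $\rho=9$ and $\theta=1$, add the equations $\dot\xi_i=v_i$, $\xi_i(0)=0$ for $i=0,1$. Subscripts of $\xi$ and $v$ are read modulo 2. Put

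$$\mathcal F_1=\mathcal J_{9,1}(a)+\sum_{i=0,1}\int_0^1\Big[(-\xi_i)_++\big(v_i+\xi_{i+1}-1-(-1)^ia\big)_+\Big]dt,\qquad\mathcal F_2=-\int_0^1(\xi_0+\xi_1)\,dt.$$

On $I_j=(1-9^{-j},1-9^{-j-1})$ we have $a_{9,1}=(-1)^{j+1}$. If $a=a_{9,1}$, then, since $|\xi_i|\le1$, the sum of the brackets on $I_j$ is

$$(-\xi_0)_++(-\xi_1)_++(v_j+\xi_{j+1})_+.$$

So $\mathcal F_1\le0$ forces $a=a_{9,1}$, $\xi_0,\xi_1\ge0$, and $\dot\xi_j\le-\xi_{j+1}$ on $I_j$. If both states vanish at the start of $I_j$, these conditions make them vanish on all of $I_j$. Thus the process with $a=a_{9,1}$ and $\xi_0=\xi_1=0$ is the unique minimizer of $\mathcal F_1$. It is efficient, with $\mathcal F^*=0$.

Fix $r\ge1$. Put $s_r=9^{-r-2}$ and $s_{j-1}=s_j^2/2$ for $j=r,\dots,1$. Keep $a=a_{9,1}$, and let $v_0,v_1$ vanish except as follows.

- On the last $s_j$ time units of $I_j$, for $0\le j\le r$, put $v_{j+1}=1$. If $j\ge1$, also put $v_j=-\xi_{j+1}$ there.
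- On the first $s_r$ time units of $I_{r+1}$, put $v_{r+1}=-1$.

At the end of $I_j$, for $j\le r$, we have $\xi_j=0$ and $\xi_{j+1}=s_j$. The brackets vanish outside $I_0$, so

$$\mathcal F_1=s_0^2/2\le(s_r^2)^{2^r},\qquad\mathcal F_2\le-s_r^2.$$

For small $\delta$, choose the largest $r$ with $81^{-r-2}\ge2\delta$. Then $s_r^2<162\delta$, and Lemma 1 gives

$$\kappa(\delta)\le162\,(s_r^2)^{2^r-1}\le\exp(-2^r).$$

Since $81^{r+3}>1/(2\delta)$ and $2^7>81$, we have $2^r\ge\delta^{-1/7}$ for small $\delta$. $\square$

**Theorem 4:** *There is a family of problems $(P_\theta)$, $\theta>0$, with $m=5$, $k=2$, $l=0$ and $U=[-1,1]^3$, which differ only in the initial state and an additive constant in $\mathcal F_1$. Each has an efficient process such that the following holds. For every function $\omega:(0,1)\to(0,1)$ there is a dense $G_\delta$ set of parameters $\theta$ for which $\kappa(\delta)<\omega(\delta)$ along a sequence $\delta\to0$.*

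*Proof.* Take two systems from Lemma 2, with controls $a_1,a_2$, and add $\dot\xi=v$, $\xi(0)=0$. Put

$$\mathcal F_1=\mathcal J_{9,1}(a_1)+\mathcal J_{10,\theta}(a_2)+\int_0^1(\xi+a_1+a_2-2)_+\,dt,\qquad\mathcal F_2=-\int_0^1\xi\,dt.$$

Let $Z$ consist of $0$ and the closure of the open subset of $(0,1)$ on which $a_{9,1}=a_{10,\theta}=1$. The minimum $\mathcal F_1=0$ is attained exactly when $a_1=a_{9,1}$, $a_2=a_{10,\theta}$ and $\xi\le0$ on $Z$. The largest such $\xi$ is $\xi_*(t)=\operatorname{dist}(t,Z)$, so it gives an efficient process.

For $i\ge1$, put $\tau_i=81^{-i}$, $t_i=1-\tau_i$ and $\delta_i=\tau_i^2/16$. Suppose that for some $j\in\mathbb Z$,

$$0<\varepsilon:=10\,\theta\,100^{-j}-\tau_i<\tau_i\,\omega(\delta_i)/10.\tag{11}$$

In the interval $|t-t_i|\le\tau_i/2$, the control $a_{9,1}$ equals $1$ exactly for $t<t_i$, and $a_{10,\theta}$ equals $1$ exactly for $t>t_i-\varepsilon$. So $Z$ meets this interval in $[t_i-\varepsilon,t_i]$, and $\xi_*(t)\le|t-t_i|$.

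Replace $\xi_*$ by $\max\{\xi_*,\ \tau_i/2-|t-t_i|\}$. This raises $\mathcal F_1$ by at most $\varepsilon\tau_i/2$ and lowers $\mathcal F_2$ by at least $\tau_i^2/8=2\delta_i$. Lemma 1 gives $\kappa(\delta_i)\le8\varepsilon/\tau_i<\omega(\delta_i)$.

For each $i_0$, the set of $\theta$ satisfying (11) for some $i\ge i_0$ and some $j$ is open. It is also dense: $\log81/\log100$ is irrational, so the numbers $100^j81^{-i}$ with $i\ge i_0$ are dense in $(0,\infty)$. Baire's theorem completes the proof. $\square$

**Remark.** In the example of Theorem 2, take $l=m-1$ and all $\nu_j=1$, and regard the $\mathcal G_j$ as further objectives. In this unconstrained problem $u=0$ is still efficient, and a gain $\delta$ in one objective costs at most $\delta^{2^m}$ in the others. So no Hölder error bound for the system $\mathcal F\le\mathcal F^*$ has an exponent better than $2^{-m}$. Nevertheless Theorem 1 gives $\kappa(\delta)\ge c\delta^m$.

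I have not determined whether a power bound can fail without (A1) when $m\le3$.

## REFERENCES

[1] K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible Points of Convex Sets*. Contributions to the Theory of Games II, Princeton University Press, 87–91, (1953).

[2] J. M. Borwein and H. Wolkowicz, *Regularizing the Abstract Convex Program*. J. Math. Anal. Appl. 83, 495–530, (1981).

[3] A. Domínguez Corella and V. M. Veliov, *Hölder Regularity in Bang-Bang Type Affine Optimal Control Problems*. arXiv:2511.14459.

[4] H. Isermann, *Proper Efficiency and the Linear Vector Maximum Problem*. Operations Research 22, 189–191, (1974).

[5] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, *Optimal Error Bounds in the Absence of Constraint Qualifications with Applications to the p-Cones and Beyond*. arXiv:2109.11729.

[6] C. Marchal, *Chattering Arcs and Chattering Controls*. J. Optim. Theory Appl. 11, 441–468, (1973).

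[7] J. Preininger, T. Scarinci and V. M. Veliov, *Metric Regularity Properties in Bang-Bang Type Linear-Quadratic Optimal Control Problems*. Set-Valued Var. Anal., doi:10.1007/s11228-018-0488-1.

[8] M. Quincampoix and V. M. Veliov, *Metric Regularity and Stability of Optimal Control Problems for Linear Systems*. SIAM J. Control Optim. 51, 4118–4137, (2013).

[9] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, (1970).

[10] Y.-H. Shao, *Remarks on Nonsmooth Dynamic Vector Optimization Problems*.

[11] H. D. Sherali, *Equivalent Weights for Lexicographic Multi-Objective Programs: Characterizations and Computations*. European J. Oper. Res. 11, 367–379, (1982).

[12] J. F. Sturm, *Error Bounds for Linear Matrix Inequalities*. SIAM J. Optim. 10, 1228–1248, (2000).

[13] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*. Birkhäuser, (1994).
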